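# Weak Closed-loop Solvability without Noise Measurements for Stochastic Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop strategies of stochastic linear-quadratic (LQ) theory contain terms adapted to the driving noise. This paper determines when measurements of the state, or of an output, can replace measurements of that noise. The horizon is finite, the noise is Gaussian of dimension $d$, the initial state is known, and the input and output matrices are constant. The remaining data are arbitrary adapted processes with the usual integrability, and the weights may be indefinite. Firstly, in discrete time, output feedback approximates every open-loop control for all such data if and only if a rank condition holds. Secondly, in continuous time and for laws with finitely many updates, the same is true if and only if one further finite-dimensional condition holds. This condition follows from the rank condition when $d=1$, but not when $d\ge2$. When the criterion fails, there are uniformly convex problems in which feedback obtains an arbitrarily small fraction of the improvement that the optimal control makes over the zero control. The proof constructs a Tsirelson-type drift that hides the noise from every feedback law of small energy. Finally, the criterion is made explicit for $d\le2$ and illustrated by examples.

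## I. Introduction

LQ optimal control goes back to Kalman [1], and its stochastic theory to Wonham [2] and Bismut [3]. Chen, Li and Zhou [4] found that indefinite weights are meaningful when the control enters the diffusion. Sun and Yong [5] and Sun, Li and Yong [6] then separated open-loop from closed-loop solvability. This raised the question of whether an open-loop optimal control can still be produced by feedback when the problem is not closed-loop solvable. Wang, Sun and Yong [7] introduced weak closed-loop strategies for this purpose. The notion was carried to regime switching in [8], to partial information in [9], and to discrete time by Sun, Wu and Li [10]. Random coefficients are treated in [11], [12].

In this theory a closed-loop strategy has the form
$$u_t=K_tx_t+v_t .$$
When the nonhomogeneous terms are random, $v$ is obtained from a backward equation and is a functional of the noise. When the coefficients are random, so is $K$. Such a strategy therefore needs the noise as well as the state. The following example shows that this matters.

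**Example 1.** Section V of [10] studies the scalar system
$$x_{t+1}=(x_t+u_t)w_t,\qquad t\in\{0,1\},$$
and obtains the gains $K_0^\varepsilon=-1/(1+\varepsilon)$ and $K_1^\varepsilon=-1/\varepsilon$. For $x_0=1$ the resulting controls tend to $u^*=(-1,-w_0)$ as $\varepsilon\to0$. The cost used there is
$$\mathbb E[x_2^2-u_0^2-u_1^2]=1+2u_0+2(1+u_0)\mathbb E[w_0u_1],$$
which is unbounded below. We replace it by
$$J(u)=\mathbb E[(u_0+1)^2+(u_1+w_0)^2].$$
Now $u^*$ is the unique optimal control. It gives $x_1=0$, so no function of $(x_0,x_1)$ produces $u_1^*$. Nevertheless, the gains $K^\varepsilon$ have cost $2\varepsilon^2/(1+\varepsilon)^2$. They leave a vanishing trace of the noise in the state and then amplify it.

We therefore ask for which systems every open-loop optimal control is a limit of feedback laws that use measurements alone.

Several earlier works bear on this question. Probing for information is the idea of dual control [13]; see [14] for recent work on LQ problems with input-dependent observations. The partially observed LQ problem is solved in [15] for deterministic coefficients and uncontrolled additive noise. It is known in filtering that the quadratic variation of an observation can carry exact information [16].

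In the opposite direction, Tsirelson's example [17] gives a bounded adapted drift $c$ such that the Brownian motion $W$ cannot be recovered from $W+\int c\,dt$. Its consequences for filtering and control are discussed in [18], and an entropy criterion for the related innovation problem is given in [19]. Yong and Zhang [20] showed that open-loop and closed-loop values can differ in a path-dependent problem. These works do not determine when a controller that acts on the diffusion can prevent the loss of information.

This paper gives the exact condition, for Gaussian noise, a known initial state, and constant input and output matrices. It involves only the linear map $M$ through which the control enters the noise coefficient of the output.

1. In discrete time, feedback reaches the open-loop value for all adapted data if and only if some $M(u)$ has full column rank (Theorem 1).
2. In continuous time, for laws with finitely many updates, the same holds if and only if, in addition, $M$ has no hidden direction in the sense of Definition 3 (Theorems 2 and 3).
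3. When the condition fails, feedback is almost useless for suitable data. In continuous time this already occurs with a drift disturbance of arbitrarily small amplitude.

The main difficulty is necessity in continuous time. Tsirelson's drift loses information in an infinite regress towards time zero. A controller can spend very little energy on a short interval and still change the observations there completely. We construct a drift that loses information near every time, and we bound the delay that any feedback law can cause in terms of its energy.

Section II formulates the problem and settles the discrete-time case. Section III reconstructs the Brownian motion by perturbing the control. Section IV proves necessity and the main equivalence. Section V gives examples, and Section VI concludes.

*Notations:* $X'$ is the transpose of $X$, $X^\dagger$ its Moore–Penrose inverse, and $|X|$ its Frobenius norm. The standard basis vectors are $e_1,e_2,\dots$, and $e_0=0$. The increment of a path $z$ over an interval $I$ is $\Delta_Iz$, and $z_{\cdot\wedge t}$ is the path stopped at $t$.

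## II. Problem Formulation

We consider the discrete-time system
$$x_{t+1}=A_tx_t+Bu_t+b_t+[C_t(x_t)+D(u_t)+\sigma_t]w_t,\qquad 0\le t<N,\tag{1}$$
and the continuous-time system
$$dx_t=(A_tx_t+Bu_t+b_t)dt+[C_t(x_t)+D(u_t)+\sigma_t]dW_t,\qquad 0\le t\le T.\tag{2}$$
Here $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and $C_t(\cdot)$ and $D(\cdot)$ are linear maps into $\mathbb R^{n\times d}$. The $w_t$ are independent standard Gaussian vectors in $\mathbb R^d$, and $W$ is a $d$-dimensional Brownian motion. The controller measures
$$y_t=Fx_t\in\mathbb R^p .$$
State feedback is the case $F=I$.

In (1), *adapted* means that the value at time $t$ is a Borel function of $w_0,\dots,w_{t-1}$. In (2), it means progressively measurable for the augmented filtration $\{\mathcal F_t\}$ of $W$. Let $\mathcal U$ be the Hilbert space of square-integrable adapted controls. The cost for (2) is
$$J(u)=\mathbb E\Big[\int_0^T\big(x_t'Q_tx_t+2u_t'S_tx_t+u_t'R_tu_t+2q_t'x_t+2\rho_t'u_t\big)dt+x_T'Hx_T+2g'x_T\Big],\tag{3}$$
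up to an additive constant. For (1) the integral is replaced by a sum.

**Assumption 1.** $B$, $D$ and $F$ are constant, $F$ has full row rank, $x_0$ is deterministic, and $N\ge2$.

**Assumption 2.** $A,C,Q,S,R$ are bounded and adapted, and $b,\sigma,q,\rho$ are square integrable and adapted. The terminal weights are functions of the noise, with $H$ bounded and $g$ square integrable.

These assumptions hold throughout. We fix $B,D,F$ and the horizon, and call all other quantities the *data*. The designer knows how the data depend on the noise, but the controller does not observe their realized values.

*Problem (SLQ).* Minimize $J$ over $\mathcal U$.

The problem is *open-loop solvable* if a minimizer exists. We write $V=\inf_{\mathcal U}J$.

**Definition 1.** A *feedback law* for (1) is a rule $u_t=\phi_t(y_0,\dots,y_t)$ with Borel maps $\phi_t$. A feedback law for (2) is a rule
$$u_t=\phi(t,y_{\cdot\wedge t_i}),\qquad t\in(t_i,t_{i+1}],$$
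where $\{t_i\}$ is a finite partition of $[0,T]$, and $\phi$ is Borel and square integrable in $t$ for every path. The resulting control is the *outcome* of the law. Let $\mathcal U_c$ be the set of outcomes that belong to $\mathcal U$, and let $V_c=\inf_{\mathcal U_c}J$.

The closed-loop equation is solved uniquely, one interval after another. The class contains all sample-and-hold laws and all laws with a positive delay. It avoids the circularity of controls that are merely adapted to their own output; see [21].

**Definition 2.** Problem (SLQ) is *weakly closed-loop solvable* if some sequence in $\mathcal U_c$ converges in $\mathcal U$ to an open-loop optimal control.

Unlike the definitions in [7], [10], this one permits no noise-adapted term. Now put
$$M(u)=FD(u),\qquad f_t=F(A_tx_t+b_t),\qquad G_t=F(C_t(x_t)+\sigma_t).$$
The noise coefficient of the output is then $G_t+M(u_t)\in\mathbb R^{p\times d}$.

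**Definition 3.** A vector $\beta\in\mathbb R^p\setminus\{0\}$ is a *hidden direction* if there is $\Sigma\in\mathbb R^{p\times d}$ such that, for every $u\in\mathbb R^m$,
$$(\Sigma+M(u))\lambda=\beta\quad\text{has a solution with}\quad|\lambda|\le1+|u|.\tag{4}$$
The map $M$ is *revealing* if it satisfies both of the following.

- **(R1)** $M(\bar u)$ has rank $d$ for some $\bar u$.
- **(R2)** There is no hidden direction.

We shall compare four statements. A *tracking cost* is $\mathbb E\int_0^T r_t|u_t-u_t^*|^2dt$, or the corresponding sum, where $u^*\in\mathcal U$ and $r$ is a positive deterministic step function. It is a uniformly convex cost of the form (3).

- **(a)** For all data, $\mathcal U_c$ is dense in $\mathcal U$.
- **(b)** For all data, $V_c=V$.
- **(c)** For all data, open-loop and weak closed-loop solvability are equivalent.
- **(z)** For every $\eta\in(0,1)$ there are data with a tracking cost such that $V=0$, $J(0)=1$ and $V_c\ge1-\eta$.

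**Remark 1.** Since $J$ is continuous on $\mathcal U$, statement (a) implies (b) and (c). For the same reason, (z) contradicts each of (a), (b) and (c).

**Lemma 1.** Let $\tau,\eta>0$ and $\zeta\sim N(0,\tau I_d)$. There is a bounded function $\chi$ with $\mathbb E\chi(\zeta)^2=1$ such that $|\mathbb E\chi(X)|^2\le\eta$ for every Gaussian vector $X$ in $\mathbb R^d$ whose covariance has trace at least $\tau$.

*Proof:* Let $s_j$ be the eigenvalues of the covariance of $X$. Whatever the mean of $X$, the Gaussian integral gives
$$|\mathbb Ee^{i\theta|X|^2}|\le\prod_j(1+4\theta^2s_j^2)^{-1/4}\le(2\theta\tau/d)^{-1/2}.$$
In particular, $\mathbb E\cos^2(\theta|\zeta|^2)\to1/2$ as $\theta\to\infty$. Take $\chi$ to be the normalized function $\cos(\theta|\cdot|^2)$ with $\theta$ large. ∎

**Theorem 1.** Consider system (1) under Assumptions 1–2. If (R1) holds, then (a), (b) and (c) hold. Otherwise (z) holds.

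*Proof:* Suppose (R1) holds, and fix $u^*\in\mathcal U$ and $\varepsilon>0$. Define recursively
$$u_t=u_t^*+\varepsilon k_t\bar u,$$
where $k_t$ is the least $k\in\{0,\dots,d\}$ for which $G_t+M(u_t^*)+\varepsilon kM(\bar u)$ has rank $d$. Such a $k$ exists because one $d\times d$ minor is a polynomial in $k$ of degree exactly $d$. Then
$$w_t=(G_t+M(u_t))^\dagger(y_{t+1}-f_t-FBu_t).$$
The quantities $u_t,f_t,G_t$ are Borel functions of $w_0,\dots,w_{t-1}$. By induction, they are Borel functions of $y_0,\dots,y_t$. Thus $u\in\mathcal U_c$ and $|u_t-u_t^*|\le\varepsilon d|\bar u|$, which proves (a).

Suppose (R1) fails. Take $x_0=0$, $b=\sigma=0$, and $\chi$ from Lemma 1 with $\tau=1$. Use the tracking cost with $r=1$, $u_1^*=\chi(w_0)e_1$, and $u_t^*=0$ for $t\ne1$.

For any law, $u_0$ is deterministic and $y_1=FBu_0+M(u_0)w_0$. Given $y_1$, the vector $w_0$ is Gaussian, and its covariance is a nonzero orthogonal projection. Hence
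$$J(u)\ge1-\mathbb E\big|\mathbb E[\chi(w_0)\mid y_1]\big|^2\ge1-\eta .$$
This proves (z). ∎

## III. Noise Reconstruction by Perturbation Method

From now on we consider system (2). The induction in Theorem 1 is no longer available, because $f_t$ and $G_t$ depend on the noise up to the present instant. Instead we identify $G$ from quadratic variations and cancel $f$ by a rapidly switched weight of mean zero. The latter adapts the classical ideas of chattering controls and lock-in detection.

A *pattern* is a finite list of triples $(\pi_j,u^j,\Lambda_j)\in[0,1]\times\mathbb R^m\times\mathbb R^{d\times p}$ with
$$\sum_j\pi_j=1,\qquad\sum_j\pi_j\Lambda_j=0.\tag{5}$$
Its *energy* is $\sum_j\pi_j|u^j|^2$. Its *error at* $\Sigma$ is $\sum_j\pi_j|\Lambda_j(\Sigma+M(u^j))-I_d|^2$.

**Lemma 2.** Suppose $M$ is revealing.

(1) The map
$$\Phi(\Sigma)=\big((\Sigma+M(e_j))(\Sigma+M(e_j))'\big)_{j=0}^m$$
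has a continuous left inverse $\Psi$ defined on all of $(\mathbb R^{p\times p})^{m+1}$.

(2) For every $\Sigma$ and $\varepsilon\in(0,1)$, there is a pattern whose energy and error at $\Sigma$ are both less than $\varepsilon$.

*Proof:* (1) Let $\Phi(\Sigma)=\Phi(\tilde\Sigma)$. The difference
$$(\Sigma+M(u))(\Sigma+M(u))'-(\tilde\Sigma+M(u))(\tilde\Sigma+M(u))'$$
is affine in $u$ and vanishes at $e_0,\dots,e_m$, so it vanishes for all $u$. Hence $\tilde\Sigma+M(u)=(\Sigma+M(u))O(u)$ for some orthogonal matrix $O(u)$. For any unit vector $a$,
$$\tfrac12(\tilde\Sigma-\Sigma)a=(\Sigma+M(u))\,\tfrac12(O(u)-I)a,$$
and $|\tfrac12(O(u)-I)a|\le1$. By (R2) the left side is zero, so $\Phi$ is injective.

Also $\Phi$ is proper, since $\operatorname{tr}\Sigma\Sigma'=|\Sigma|^2$. It is therefore a homeomorphism onto a closed set, and Tietze's theorem extends its inverse.

(2) Consider the symmetric set
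$$\mathcal Y=\{a\in\mathbb R^p:\ (1+|u|)\,|(\Sigma+M(u))'a|\le1\text{ for some }u\}.$$
Its convex hull is $\mathbb R^p$. Otherwise there would be $\beta\ne0$ with $|\beta'a|\le1$ on $\mathcal Y$. By homogeneity,
$$|\beta'a|\le(1+|u|)\,|(\Sigma+M(u))'a|\qquad\text{for all }a,u.$$
The functional $(\Sigma+M(u))'a\mapsto\beta'a$ would then be well defined, with norm at most $1+|u|$. The vector representing it would solve (4), contrary to (R2).

By (R1) and the polynomial argument of Theorem 1, choose $u^0$ such that $|u^0|^2<\varepsilon/2$ and $\Sigma+M(u^0)$ has rank $d$. Let $\Lambda_0$ be a left inverse of this matrix, and let $0<\kappa<\varepsilon/(2d+2)$. Applying the previous paragraph row by row, we obtain a finite convex combination
$$-\frac{1-\kappa}{\kappa}\Lambda_0=\sum_{j\ge1}\theta_je_{i_j}a_j',\qquad a_j\in\mathcal Y .$$
For $j\ge1$, let $u^j$ be a control associated with $a_j$ in the definition of $\mathcal Y$, and put
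$$s_j=(1+|u^j|)^2,\qquad\pi_j=\kappa\theta_j/s_j,\qquad\Lambda_j=s_je_{i_j}a_j'.$$
Then each of the three sums
$$\sum_{j\ge1}\pi_j,\qquad\sum_{j\ge1}\pi_j|u^j|^2,\qquad\sum_{j\ge1}\pi_j|\Lambda_j(\Sigma+M(u^j))|^2$$
is at most $\kappa$. Give $(u^0,\Lambda_0)$ the mass $1-\kappa$, and give $(0,0)$ the remaining mass. Then (5) holds, the energy is less than $\varepsilon/2+\kappa$, and the error is at most $2(d+1)\kappa$. ∎

**Lemma 3.** Suppose $M$ is revealing. Let $0\le s<\bar s\le T$ and $\varepsilon\in(0,1)$. Fix a feedback law on $[0,s]$ with square-integrable outcome, and a bounded $\mathbb R^m$-valued Borel function $v$ of $y_{\cdot\wedge s}$. The law can be continued to $(s,\bar s]$ by a bounded control, using $v$ and finitely many samples of $y$, so that
$$\int_s^{\bar s}|u_t-v|^2dt\le2T\varepsilon,\qquad\mathbb E|\hat W-(W_{\bar s}-W_s)|^2\le(d+1)(T+1)\varepsilon.$$
Here $\hat W$ is a Borel function of $v$ and those samples.

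*Proof:* Write $u=v+\tilde u$, $\Sigma_t=G_t+M(v)$ and $\tilde y_t=y_t-\int_s^tFBu_r\,dr$. Then
$$d\tilde y_t=f_tdt+(\Sigma_t+M(\tilde u_t))dW_t .$$
Let $\mu=dt\otimes\mathbb P$ on $(s,\bar s]\times\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

*Step 1: finitely many patterns.* The standard estimate for (2) gives a constant $L_0$ such that $\|\Sigma\|^2\le L_0$ whenever $\|\tilde u\|^2\le2T$. Choose $r$ with $L_0/r^2\le\varepsilon$.

The error of a pattern is continuous in $\Sigma$. By Lemma 2 and compactness, there are $\theta\in(0,1)$ and finitely many patterns of energy less than $\varepsilon$ with the following property. Each $\hat\Sigma$ with $|\hat\Sigma|\le r+1$ can be assigned, in a Borel way, a pattern whose error is less than $\varepsilon$ at every matrix within distance $\theta$ of $\hat\Sigma$.

Assign the trivial pattern $(1,0,0)$ to all other $\hat\Sigma$. Let $L\ge1$ bound all the $|u^j|$ and $|\Lambda_j|$.

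*Step 2: the law.* Divide $(s,\bar s]$ into frames of length $h$, and let $\nu$ be a positive integer. The first part of each frame has length $\varepsilon h$ and consists of $(m+1)\nu$ intervals of equal length $\delta$. For each $j=0,\dots,m$, apply $\tilde u=e_j$ on $\nu$ of these intervals and compute
$$\hat\Phi_j=\frac1{\nu\delta}\sum_I\Delta_I\tilde y\,(\Delta_I\tilde y)',$$
where the sum runs over those $\nu$ intervals. Put $\hat\Sigma=\Psi(\hat\Phi)$, and set $\Lambda_t=0$ on this first part.

Split the rest of the frame in the proportions $\pi_j$ of the pattern assigned to $\hat\Sigma$. On the $j$th piece set $\tilde u_t=u^j$ and $\Lambda_t=\Lambda_j$.

All switching times lie in a finite deterministic set, so this is a feedback law. On every path, $|\tilde u|\le L$ and $\int_s^{\bar s}|\tilde u|^2dt\le2T\varepsilon$. Define $\hat W=\int_s^{\bar s}\Lambda_t\,d\tilde y_t$, which is a finite sum.

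*Step 3: freezing the coefficients.* On each frame, let $\bar f$ and $\bar\Sigma$ be the averages of $f$ and $\Sigma$ over the preceding frame. Set them to zero on the first frame. Then $\|\bar\Sigma\|^2\le L_0$. We claim that, uniformly over controls with $|\tilde u|\le L$,
$$\|f-\bar f\|+\|\Sigma-\bar\Sigma\|\to0\qquad(h\to0).\tag{6}$$

Let $x^0,f^0,\Sigma^0$ correspond to $\tilde u=0$, and let $z=x-x^0$. Then $z_s=0$ and $\mathbb E|z_{t_1}-z_{t_2}|^4\le L_1|t_1-t_2|^2$, with $L_1$ independent of $\tilde u$. Moreover,
$$f=f^0+FAz,\qquad\Sigma=\Sigma^0+FC(z).$$
Time translation is continuous in $L^2(\mu)$ for the fixed processes $f^0,\Sigma^0$, and in $L^4(\mu)$ for $A,C$. By Hölder's inequality it is continuous in $L^2(\mu)$ for $f$ and $\Sigma$, uniformly in $\tilde u$. This proves (6). The same decomposition shows that the family $|\Sigma|^2$ is uniformly integrable.

*Step 4: identification.* On an interval $I$ of a first part where $\tilde u=e_j$,
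$$\delta^{-1/2}\Delta_I\tilde y=(\bar\Sigma+M(e_j))\zeta_I+\epsilon_I,\qquad\zeta_I=\delta^{-1/2}\Delta_IW .$$
Summing over all such intervals in all frames gives
$$h\sum_I\mathbb E|\epsilon_I|^2\le2h\|f\|^2+2\frac h\delta\|\Sigma-\bar\Sigma\|^2.$$
For fixed $\nu$ the ratio $h/\delta$ is constant, so the right side tends to zero with $h$. Choose $h=h(\nu)\to0$ so that it is at most $1/\nu$.

In each frame and for each $j$, the matrix $\nu^{-1}\sum_I\zeta_I\zeta_I'$ has mean-square distance $d(d+1)/\nu$ from $I_d$. Since $\bar\Sigma$ is bounded in $L^2(\mu)$, it follows that $\hat\Phi-\Phi(\bar\Sigma)\to0$ in $\mu$-measure as $\nu\to\infty$. The map $\Psi$ is uniformly continuous on bounded sets. Therefore
$$\mu\{|\hat\Sigma-\bar\Sigma|>\theta\}\to0.\tag{7}$$

*Step 5: the estimation error.* By (5), the integral of $\Lambda\bar f$ over each frame is zero. Hence
$$\hat W-(W_{\bar s}-W_s)=\int\Lambda(f-\bar f)dt+\int\Lambda(\Sigma-\bar\Sigma)dW+\int[\Lambda(\bar\Sigma+M(\tilde u))-I]dW .$$
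The first two terms tend to zero in mean square by (6). By the Itô isometry, the mean square of the third is $\|\Lambda(\bar\Sigma+M(\tilde u))-I\|^2$.

The first parts of the frames contribute at most $dT\varepsilon$ to this quantity. For the second parts there are three cases.

- Frames with $|\hat\Sigma-\bar\Sigma|\le\theta$ and $|\hat\Sigma|\le r+1$ contribute at most $T\varepsilon$.
- Frames with $|\hat\Sigma-\bar\Sigma|\le\theta$ and $|\hat\Sigma|>r+1$ have $\Lambda=0$ and $|\bar\Sigma|>r$. They contribute at most $dL_0/r^2\le d\varepsilon$.
- The contribution of the other frames tends to zero, by (6), (7) and uniform integrability.

The upper limit of the mean-square error is thus at most $(dT+T+d)\varepsilon$. A large $\nu$ gives the result. ∎

**Theorem 2.** Consider system (2) under Assumptions 1–2. If $M$ is revealing, then (a) holds. The approximating laws can be chosen bounded and dependent on finitely many samples of $y$.

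*Proof:* Consider controls of the form
$$u_t^*=\phi_i(W_{s_1},\dots,W_{s_i}),\qquad t\in(s_i,s_{i+1}],$$
with a finite partition $\{s_i\}$ and bounded continuous $\phi_i$. They are dense in $\mathcal U$, so it suffices to approximate one of them.

Apply Lemma 3 successively on the intervals $(s_i,s_{i+1}]$ with $v=\phi_i(\hat W_{s_1},\dots,\hat W_{s_i})$. Here $\hat W_{s_i}$ is the sum of the increments estimated up to time $s_i$. As $\varepsilon\to0$, each $\hat W_{s_i}$ tends to $W_{s_i}$ in mean square. The outcomes therefore tend to $u^*$ in $\mathcal U$. ∎

## IV. Weak Closed-Loop Solvability of Problem (SLQ)

We now prove that both conditions are necessary. Put $\tau=T/2$.

**Lemma 4.** If (R1) fails, then (z) holds for system (2), with $x_0=0$ and $A=C=b=\sigma=0$.

*Proof:* For any law, $dy=FBu\,dt+M(u)dW$. The orthogonal projection $\Pi_t=M(u_t)^\dagger M(u_t)$ has rank at most $d-1$. Take an independent Brownian motion $\tilde W$ and define
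$$dW^\circ=\Pi\,dW+(I-\Pi)d\tilde W .$$
By Lévy's theorem, $W^\circ$ is a Brownian motion. Since $M(u)dW^\circ=M(u)dW$, the process $y$ also solves the closed-loop equation driven by $W^\circ$. Solving that equation interval by interval shows that $(y,W^\circ)$ and $(y,W)$ have the same law.

Given $W$, the vector $W_\tau^\circ$ is Gaussian with covariance $\int_0^\tau(I-\Pi_t)dt$, whose trace is at least $\tau$. With $\chi$ from Lemma 1, we obtain $|\mathbb E[\chi(W_\tau)\mid y]|^2\le\eta$. The tracking cost with $r=1/\tau$ and $u_t^*=\chi(W_\tau)e_1\mathbf 1_{\{t>\tau\}}$ then has the required properties. ∎

The next lemma is the central step. As in [17], the drift is built from fine digits of the past noise. Here all scales are active at all times up to $\tau$, and each scale encodes the whole past.

**Lemma 5.** Let $\lambda:\mathbb R^m\to\mathbb R^d$ be Borel. Suppose that, for a unit vector $e$ and constants $\ell,\kappa>0$,
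$$|\lambda(u)|\le1+|u|,\qquad|e'\lambda(u)-\ell|\le\kappa(|u|+|u|^2).\tag{8}$$
For every $\eta\in(0,1)$ there are an adapted process $c$ with $0\le c\le\eta$, an $\mathcal F_\tau$-measurable sign $\xi\in\{-1,1\}$, and $\varepsilon>0$ with the following property. Let
$$dZ_t=c_t\lambda(u_t)dt+dW_t,\qquad Z_0=0,\tag{9}$$
where $u$ is generated by any feedback law with measurement $Z$. Then
$$\mathbb E\int_0^\tau|u_t|^2dt\le\varepsilon^2\quad\Longrightarrow\quad\mathbb E\big|\mathbb E[\xi\mid Z_t,\ t\le T]\big|^2\le\eta .$$

*Proof:* *Step 1: construction.* Choose $\alpha\in(0,1/10]$ and $\varrho>0$ such that
$$\sqrt{3\alpha}+4\alpha\le\eta,\qquad\kappa(\sqrt\varrho+\varrho)\le\ell/6.$$
Then choose an integer $N_0\ge2$ and $\varepsilon\in(0,\alpha]$ such that
$$12/N_0+10\varepsilon/(\varrho\tau)\le\alpha.\tag{10}$$
Let $a=\alpha/(1+\sqrt\tau)$, and for $k\ge0$ put
$$\delta_k=2^{-k}\tau/N_0,\qquad a_k=3^{-k}a,\qquad h_k=\ell a_k\delta_k/4 .$$
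The intervals $I_{k,i}=(i\delta_k,(i+1)\delta_k]$, $i\ge0$, are called $k$*-slots*. For each slot fix an orthonormal sequence of step functions $\psi_{k,i}^1,\psi_{k,i}^2,\dots$ in $L^2(I_{k,i})$.

Let $w$ be a scalar continuous path. Consider the integer vector with entries $\lfloor\Delta_Iw/h_{k+1}\rfloor$, where $I$ runs over the $(k+1)$-slots in $(0,i\delta_k]$. Encode this vector injectively by a positive integer $\Gamma_{k,i}(w)$, called the *level-$k$ code*. Define the *digits*
$$\xi_{k,0}(w)=0,\qquad\xi_{k,i+1}(w)=\mathbf 1\Big\{\int_{I_{k,i}}\psi_{k,i}^{\Gamma_{k,i}(w)}dw>0\Big\}.\tag{11}$$
The integral is a finite sum, and $\xi_{k,i}(w)$ depends only on the path up to time $i\delta_k$.

Write $\xi_k(t,w)=\xi_{k,i}(w)$ for $t\in I_{k,i}$, and set
$$c^K(t,w)=\sum_{1\le k<K}a_k\xi_k(t,w),\qquad1\le K\le\infty .$$
Then $0\le c^K\le a/2$, and $c^K\to c^\infty$ uniformly. We take
$$c_t=c^\infty(t,e'W)\mathbf 1_{\{t\le\tau\}},\qquad\xi=2\xi_{0,N_0}(e'W)-1 .$$

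It suffices to prove that $\mathbb E[\xi\varphi(Z)]\le\eta$ for every Borel $\varphi$ with $|\varphi|\le1$. Indeed, we may then take $\varphi(Z)=\mathbb E[\xi\mid Z]$.

*Step 2: reduction to truncated drifts.* Modify the law by switching the control off at time $\tau$, or earlier if $\int_0^t|u|^2$ reaches $\varepsilon$. This is again a feedback law. By Markov's inequality, and because $c=0$ after $\tau$, the path $Z$ changes with probability at most $\varepsilon$. Thus $\mathbb E[\xi\varphi(Z)]$ changes by at most $2\varepsilon$.

We now work with the modified law, written $u_t(z)$. It satisfies $\int_0^\infty|u_t(z)|^2dt\le\varepsilon$ on every path. By (8), for every interval $I$ of length at most $\tau$,
$$\int_I|c^K\lambda(u)|^2dt\le\alpha^2.\tag{12}$$

Let $Z^K$ solve (9) with $c^K$ in place of $c^\infty$, under the same law. Let $\mathbb P_0$ be Wiener measure, with expectation $\mathbb E_0$. By Girsanov's theorem and (12), the law of $Z^K$ has a density $L_K$ with respect to $\mathbb P_0$ such that
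$$\mathbb E_0L_K^2\le\exp(\alpha^2),\qquad\text{and hence}\qquad\mathbb E_0|L_K-1|\le2\alpha.\tag{13}$$
This includes $Z^\infty=Z$.

Lusin's theorem and (13) give the following fact. If $Z^K_{\cdot\wedge t}\to Z_{\cdot\wedge t}$ in probability, then their images under any Borel map into a separable metric space converge in probability.

Let $\{t_i\}$ be the partition of the law. The map $z\mapsto\lambda(u_\cdot(z))\in L^1(t_i,t_{i+1})$ depends only on $z_{\cdot\wedge t_i}$. Since $c^K\to c^\infty$ uniformly, induction on $i$ shows that $Z^K\to Z$ uniformly on $[0,T]$ in probability. Applying the same fact to $\varphi$ gives
$$\mathbb E[\xi\varphi(Z^K)]\to\mathbb E[\xi\varphi(Z)].$$

For finite $K$ and any path $z$, the equation
$$dw_t^K=e'dz_t-c^K(t,w^K)\,e'\lambda(u_t(z))\,dt,\qquad w_0^K=0,\tag{14}$$
has a unique nonanticipative solution, obtained by recursion over the $(K-1)$-slots. Put $\xi^K(z)=2\xi_{0,N_0}(w^K)-1$. For $z=Z^K$, the solution equals $e'W$ on $[0,\tau]$, so $\xi=\xi^K(Z^K)$. By (13),
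$$\mathbb E[\xi\varphi(Z)]\le\liminf_{K\to\infty}\mathbb E_0[\xi^K\varphi]+2\alpha.\tag{15}$$

*Step 3: two properties of the digits.* Work under $\mathbb P_0$, with $z$ a Brownian motion on $[0,\infty)$ and (14) solved for all times. Fix $1\le K<\tilde K<\infty$, and compare the two runs $w^K$ and $w^{\tilde K}$. In each run, regard the digits at and above its truncation level as zero.

**(F1)** Let $0\le k<K$, and suppose the two level-$k$ codes differ at the start of a $k$-slot. Then, conditionally on the past, the level-$k$ digits differ on the next slot with probability at least $\frac12-\alpha$. For $k=K$ the same bound holds with no condition on the codes.

Indeed, distinct codes select orthonormal functions in (11). Their integrals against $e'dz$ are conditionally independent standard normal variables. By (12), the drift changes each integral by at most $\alpha$. With $\mathcal N$ standard normal, the digits therefore differ with probability at least
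$$2\,\mathbb P(\mathcal N>\alpha)^2\ge\tfrac12-\alpha.$$
For $k=K$, the digit of the first run is $0$. That of the second run is $1$ with conditional probability at least $\mathbb P(\mathcal N>\alpha)\ge\frac12-\alpha$.

Call a $k$-slot $I$ *quiet* if $\int_I|u|^2dt\le\varrho\delta_k$.

**(F2)** Let $1\le k\le K$, and suppose the level-$k$ digits differ on a quiet $k$-slot $I$. Then the level-$(k-1)$ codes differ at every multiple of $\delta_{k-1}$ at or after the end of $I$.

To see this, let $j\in\{1,\dots,k\}$ be the smallest positive level at which the digits differ on $I$. Digits of levels at most $k$ are constant on $I$, and $\sum_{i>j}a_i=a_j/2$. Hence
$$c^K(t,w^K)-c^{\tilde K}(t,w^{\tilde K})$$
has constant sign on $I$, with modulus between $a_j/2$ and $3a_j/2$. Since $I$ is quiet, (8) gives $\int_I|e'\lambda(u)-\ell|dt\le\ell\delta_k/6$. Both runs use the same $z$ and $u$, so
$$|\Delta_Iw^K-\Delta_Iw^{\tilde K}|\ge\frac{a_j}2\ell\delta_k-\frac{3a_j}2\cdot\frac{\ell\delta_k}6\ge h_k .$$
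The quantized increments over $I$ therefore differ, which proves (F2).

*Step 4: passage from fine to coarse scales.* Define stopping times $0=\theta_K\le\theta_{K-1}\le\dots\le\theta_0$ as follows. Given $\theta_k$ with $k\ge1$, divide the subsequent time into *trials*, each consisting of two consecutive $k$-slots. A trial is a *hit* if the level-$k$ digits differ on its second slot. It is a *success* if, in addition, that slot is quiet.

Let $n_k$ be the number of trials up to and including the first success. Let $\theta_{k-1}$ be the first multiple of $\delta_{k-1}$ at or after $\theta_k+2n_k\delta_k$.

By (F2), for $k<K$ the level-$k$ codes differ from time $\theta_k$ onwards. By (F1), every trial at each level $k\le K$ is a hit with conditional probability at least $2/5$. Every hit before the first success uses energy more than $\varrho\delta_k$. The event $\{n_k\ge j\}$ is known at the start of trial $j$, so summing over $j$ gives
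$$\frac25\,\mathbb E_0n_k\le1+\frac1{\varrho\delta_k}\mathbb E_0\int_{\theta_k}^{\theta_{k-1}}|u|^2dt .$$
In particular, $n_k$ is finite almost surely. Since $\theta_{k-1}-\theta_k\le(2n_k+1)\delta_k$,
$$\mathbb E_0(\theta_{k-1}-\theta_k)\le6\delta_k+\frac5\varrho\,\mathbb E_0\int_{\theta_k}^{\theta_{k-1}}|u|^2dt .$$
These time intervals are disjoint. Summing over $k$ yields
$$\mathbb E_0\theta_0\le6\delta_0+5\varepsilon/\varrho,\tag{16}$$
uniformly in $K$, $\tilde K$ and the law.

*Step 5: conclusion.* Since $(N_0-1)\delta_0\ge\tau/2$, inequalities (10) and (16) give
$$\mathbb P_0\{\theta_0>(N_0-1)\delta_0\}\le\alpha.$$
On the complementary event, (F1) applies to the slot $I_{0,N_0-1}$. Thus $\mathbb P_0\{\xi^K\ne\xi^{\tilde K}\}\ge(1-\alpha)(\frac12-\alpha)$, and so
$$\mathbb E_0[\xi^K\xi^{\tilde K}]\le3\alpha\qquad(K\ne\tilde K).$$
Consequently, for every $\nu\ge1$,
$$\frac1\nu\sum_{K=1}^\nu\mathbb E_0[\xi^K\varphi]\le\Big(\mathbb E_0\Big|\frac1\nu\sum_{K=1}^\nu\xi^K\Big|^2\Big)^{1/2}\le\Big(\frac1\nu+3\alpha\Big)^{1/2}.$$
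The lower limit in (15) is therefore at most $\sqrt{3\alpha}$. For the original law we obtain
$$\mathbb E[\xi\varphi(Z)]\le\sqrt{3\alpha}+2\alpha+2\varepsilon\le\eta .$$
This proves the lemma. ∎

We can now prove the main result.

**Theorem 3.** Consider system (2) under Assumptions 1–2, with the feedback laws of Definition 1. Each of (a), (b) and (c) holds if and only if $M$ is revealing.

If $M$ is not revealing, then (z) holds. The data in (z) can be chosen with $x_0=0$, $A=C=0$, constant $\sigma$, and $|b|$ below any prescribed positive bound.

*Proof:* By Remark 1, Theorem 2 and Lemma 4, it remains to prove (z) when there is a hidden direction $\beta$. Let $\Sigma$ be as in (4), and put
$$\lambda(u)=(\Sigma+M(u))^\dagger\beta.$$
This is the least-norm solution in (4), so $|\lambda(u)|\le1+|u|$. Moreover,
$$\beta'\Sigma\lambda(u)=|\beta|^2-\beta'M(u)\lambda(u).$$
Taking $u=0$ shows that $\Sigma'\beta\ne0$. Thus (8) holds with $e=\Sigma'\beta/|\Sigma'\beta|$, $\ell=|\beta|^2/|\Sigma'\beta|$, and a suitable $\kappa$.

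Take $c,\xi,\varepsilon$ from Lemma 5, and set $x_0=0$, $A=C=0$, $b_t=c_tF^\dagger\beta$ and $\sigma=F^\dagger\Sigma$. With $Z$ defined by (9),
$$dy_t=FBu_tdt+(\Sigma+M(u_t))dZ_t .$$
For any feedback law, induction over its partition shows that $y_{\cdot\wedge t_i}$ is almost surely a Borel function of $Z_{\cdot\wedge t_i}$. Its outcome is therefore also generated by a law with measurement $Z$.

Consider the tracking cost
$$J(u)=\frac1{\varepsilon^2}\mathbb E\int_0^\tau|u_t|^2dt+\frac1\tau\mathbb E\int_\tau^T|u_t-\xi e_1|^2dt .$$
It has $V=0$ and $J(0)=1$. For $u\in\mathcal U_c$, either the first term exceeds $1$, or Lemma 5 shows that the second term is at least $1-\eta$. Hence $V_c\ge1-\eta$. Decreasing $\eta$ makes $|b|$ as small as required. ∎

**Remark 2.** Theorem 3 allows $A$ and $C$ to be unobserved random processes, but $B$ cannot be added to this list. Apply Lemma 5 with $\lambda\equiv e_1$, and take $B_tu=c_tD(u)e_1$ and $A=C=b=\sigma=0$. Then $dx=D(u)dZ$, so (z) holds for every $D$ and $F$.

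We next make the criterion explicit. Write $d=2^{4i+j}l$ with $l$ odd and $0\le j\le3$, and let $\mathrm{RH}(d)=8i+2^j$ be the Radon–Hurwitz number. By [22], it is the largest dimension of a linear space of real $d\times d$ matrices whose nonzero elements are all invertible.

**Corollary 1.**

1. If $d=1$, then $M$ is revealing if and only if $M\ne0$.
2. If $d\ge2$, a revealing $M$ satisfies (R1) and $\dim M(\mathbb R^m)\ge2$. For $d=2$ these conditions are also sufficient.
3. If $p>d$ and $m\ge2$, then almost every $M$ is revealing.
4. Let $p=d$. If $m>\max\{2,\mathrm{RH}(d)\}$, then almost every $M$ is revealing. If $m<\mathrm{RH}(d)$, there is a nonempty open set of maps that satisfy (R1) and are not revealing.

*Proof:* We first note a sufficient condition for (R2). Suppose that $u\mapsto M(u)'a$ maps onto $\mathbb R^d$ for some $a$. The same then holds for all $a$ in an open set. For each such $a$ and each $\Sigma$, some $u$ satisfies $(\Sigma+M(u))'a=0$, and (4) forces $\beta'a=0$. Hence $\beta=0$. This proves item 1.

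For item 2, suppose that $M(u)=l(u)M_0$, where $l$ is a linear form and $M_0$ has rank $d$. Let
$$\Theta=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Then (4) holds with
$$\Sigma=M_0(\Theta\oplus0),\qquad\beta=M_0e_1,\qquad\lambda=\big((\Theta+l(u)I_2)^{-1}e_1,\,0\big).$$
This proves necessity.

Now let $d=2$, and suppose (R1) holds but the sufficient condition above fails. For each $u$, the vectors $M(\bar u)'a$ and $M(u)'a$ are dependent for all $a$. Their components are linear forms $(l_1,l_2)$ and $(k_1,k_2)$ satisfying $l_1k_2=l_2k_1$. Since $l_1,l_2$ are independent, $(k_1,k_2)$ is a constant multiple of $(l_1,l_2)$. Hence $\dim M(\mathbb R^m)=1$.

For item 3, suppose that for some $u^0,\dots,u^d$ the map
$$(\beta,\lambda_0,\dots,\lambda_d)\mapsto\big(M(u^i)\lambda_i-\beta\big)_{i=0}^d$$
is injective. Then (R1) holds. Injectivity persists when $M(u^i)$ is replaced by $M(u^i)+\Sigma/s$ with $s$ large. Applying (4) at the controls $su^i$ then gives $\beta=0$, so (R2) holds.

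Injectivity is a Zariski-open condition on $M$, so one example suffices. Identify $\mathbb R^d$ and $\mathbb R^p$ with the polynomials in $X$ of degrees less than $d$ and $p$. Let $M(u)$ be multiplication by $u_1X+u_2$, and let $u^i$ correspond to $X-i$. A common element of the ranges has degree at most $d$ and has $d+1$ zeros, so it vanishes.

For item 4, first let $m<\mathrm{RH}(d)$. Choose $\Sigma$ and $M$ such that $s\Sigma+M(u)$ is invertible for all $(s,u)\ne0$. By compactness of the unit sphere, this persists for nearby $M$, and $(\Sigma+M(u))^{-1}$ is bounded in $u$. Every sufficiently small $\beta\ne0$ is then a hidden direction.

Finally let $m>\max\{2,\mathrm{RH}(d)\}$. For almost every $M$, the polynomial $\det M(u)$ is irreducible, by Bertini's theorem. Also, by parametric transversality, $M$ is transversal on $\mathbb R^m\setminus\{0\}$ to each manifold of matrices of fixed rank.

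By [22], $M(u)$ is singular at some $u\ne0$. Transversality says that the Schur complement of a maximal invertible block is a submersion there. Thus $\det M$ takes both signs.

For any $\Sigma$, the polynomial $P(u)=\det(\Sigma+M(u))$ has leading homogeneous part $\det M(u)$. It is therefore irreducible and takes both signs. Such a polynomial divides every polynomial that vanishes on its real zero set [23, Theorem 4.5.1].

If (4) holds, then $\operatorname{adj}(\Sigma+M(u))\beta$ vanishes on the real zero set of $P$. Its entries have degree less than $d$, so they vanish identically. Hence $\beta=0$. ∎

## V. Examples

**Example 2.** Consider the scalar system
$$dx_t=b_tdt+(1+u_t)dW_t,\qquad y=x,$$
where $b$ is any square-integrable adapted process. With $u=0$ and Tsirelson's drift, the state does not determine $W$. However, $M(u)=u$ is revealing.

At $\Sigma=1$, a suitable pattern consists of the two triples
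$$(1-\kappa,\ 0,\ 1),\qquad\Big(\kappa,\ -1,\ -\frac{1-\kappa}\kappa\Big).$$
Its energy and error both equal $\kappa$. For $\kappa=0.01$, the controller switches the noise off during one percent of each frame and multiplies the increments measured there by $-99$. As the frames shrink, the drift cancels. The mean-square error in $W_T$ tends to $0.01\,T$, and the control energy is $0.01\,T$.

**Example 3.** Let $n=d=2$, $m=1$, $F=I$ and $D(u)=uI_2$. Condition (R1) holds. By Theorem 1, every Euler scheme with Gaussian increments and data as in Assumption 2 has $V_c=V$, whatever its step size.

In continuous time, $e_1$ is a hidden direction, because
$$|(\Theta+uI_2)^{-1}e_1|=(1+u^2)^{-1/2}.$$
By Theorem 3, the system
$$dx_t=c_te_1dt+(\Theta+u_tI_2)dW_t$$
admits an arbitrarily small adapted drift $c$ and a tracking cost with $V=0$, $J(0)=1$ and $V_c\ge0.99$. This happens although the whole state is measured and the diffusion matrix is known and invertible for every control.

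With two inputs and $D(u)=\operatorname{diag}(u_1,u_2)$, Corollary 1 shows that $V_c=V$ for all data.

## VI. Conclusion

For Gaussian noise, a known initial state, and constant input and output matrices, we have determined when open-loop solvability is equivalent, for all adapted data, to weak closed-loop solvability from measurements alone. The condition is (R1) in discrete time. In continuous time, for laws with finitely many updates, it is (R1) together with (R2). For scalar noise both reduce to $FD\ne0$. When the condition fails, feedback can lose almost all of the improvement available to an open-loop control.

The criterion concerns the whole class of data. It does not decide the continuous-time question for one fixed nonzero pair $(A,C)$ when $M$ is not revealing. The approximating laws also use exact measurements, and no bound on their gains or sampling rates is claimed.
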